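# A Cube-Root Converse for the Relay Channel with Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Converses for the primitive relay channel bound the entropy of the relay message $I$ given the destination's output $Y^n$ by its entropy given the codeword $X^n$. Liu and Özgür obtained square-root bounds of this kind, for Gaussian channels and memoryless channels with bounded densities, by simulating the relay through a fixed Markov kernel. We ask what survives when the noise has memory and is only assumed to be log-concave.

Suppose that the relay and the destination see independent copies of an additive noise vector with any log-concave density on $\mathbb R^n$. We prove that $H(I|X^n)\le nh$, with $0<h\le1$, implies $H(I|Y^n)\le Knh^{1/3}\ln^\kappa(e/h)$, where $K$ and $\kappa$ are universal. Hence the capacity stays below the multiple-access cut by an amount that depends only on the relay rate. The exponent $1/3$ is optimal, over log-concave noise laws, for simulation kernels that do not depend on the code. Whether it is optimal for $H(I|Y^n)$ itself is left open.

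## I. Introduction

In Cover's primitive relay channel [1], a source is heard by a destination and a relay through independent copies of one channel. The relay then sends a message $I$ to the destination over a noiseless link of rate $C_0$. By the cutset bound [2], the link adds at most $C_0$ to the rate that the destination could support alone. The part $H(I|X^n)$ of the relay's message describes only noise, so the bound improves if this part can be shown to be substantial.

Zhang [3] showed that the cutset bound can be loose by using the blowing-up lemma. Explicit estimates were given by Wu, Özgür and Xie [4] for discrete channels and by Wu and Özgür [5] for Gaussian channels. Liu and Özgür [6], building on [7], used reverse hypercontractivity to prove that
$$H(I|X^n)\le nh\quad\Longrightarrow\quad H(I|Y^n)\le O(n\sqrt h),\qquad h\le1, \tag{1}$$
for Gaussian channels and for memoryless channels with bounded densities. Their destination passes $Y^n$ through a Markov kernel and applies the relay's encoder to the result. The kernel comes from the Ornstein–Uhlenbeck semigroup in the first case and from a product semigroup in the second. In both cases one kernel serves all codewords and all relay encoders.

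Stronger capacity bounds have been obtained by rearrangement [8], constrained optimal transport [9], mixed volumes [10] and single-letterization [11]. These arguments also require a Gaussian or a memoryless channel. Relay channels with colored Gaussian noise are studied in [12], but in the symmetric setting such noise can simply be whitened.

We ask whether anything like (1) holds for additive noise that is neither Gaussian nor memoryless. Some hypothesis is needed, as Remark 1 shows. We prove that log-concavity is enough, with no assumption on smoothness, stationarity, length of memory or input power. For example, the noise may be uniform on an arbitrary convex body. To our knowledge, no bound that tends to zero with $h$ uniformly in $n$ was known for this class.

Our bound has a cube root, up to a logarithmic factor, in place of the square root. We also construct log-concave noise laws for which no kernel chosen independently of the code does better than the cube root. With independent log-concave coordinates the square root returns. Thus memory changes the optimal exponent of the method of [6] from $1/2$ to $1/3$.

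The one deep external input is an eigenvalue estimate for Eldan's stochastic localization [13], due to Guan [14] and to Klartag and Lehec [15]. Several other ideas are borrowed. Transport couplings were used for converses in [16] and [9]. Our transport estimate combines the argument of Otto and Villani [17] with the derivative of the localization flow, studied in [18] and [15]. The comparison of log-concave and Gaussian vectors along localization goes back to Eldan and Lehec [19]; see [20], [21] for related comparison and covering estimates.

Section II describes the model and Section III collects the tools. The results are stated in Section IV and proved in Section V.

## II. Problem Formulation

We omit the superscript $n$ from vectors. Let $\mu$ be a probability measure on $\mathbb R^n$ with a log-concave density, and let
$$Y=X+N,\qquad Z=X+N',$$
where $X,N,N'$ are independent and $N,N'\sim\mu$. Write $W_x$ for the law of $x+N$. A *relay function* is a finite family $f=(f_i)$ of nonnegative measurable functions with sum $1$. On observing $Z=z$, the relay sends $I=i$ with probability $f_i(z)$.

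For capacity statements we fix, for each $n$, a noise law $\mu_n$ and a set $\mathcal P_n$ of admissible input laws, such as those meeting a power constraint. A code has $\lceil e^{nR}\rceil$ codewords and at most $\lceil e^{nC_0}\rceil$ relay messages. The law of a uniformly chosen codeword must lie in $\mathcal P_n$, and the destination decodes from $(Y,I)$. The capacity $C(C_0)$ is the supremum of rates achievable with vanishing average error probability. Put
$$\bar C:=\limsup_{n\to\infty}\frac1n\sup_{P_X\in\mathcal P_n}I(X;Y).$$
The multiple-access cut is the bound $C(C_0)\le\bar C+C_0$.

For a Markov kernel $T$ on $\mathbb R^n$, define
$$H(f,x):=\sum_iW_x(f_i)\ln\frac1{W_x(f_i)},\qquad 
\mathcal L_T(f,x):=\sum_iW_x(f_i)\,W_x\Big(\ln\frac1{Tf_i}\Big).$$
The first quantity is $H(I|X=x)$. The second is the logarithmic loss of a destination that simulates the relay through $T$. It is the quantity bounded in the proofs of [6, Lemmas 6 and 8]. The following reduction is the one used there.

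**Proposition 1.** *A code of rate $R$ and error probability $\epsilon$ satisfies*
$$(1-\epsilon)nR\le I(X;Y)+H(I|Y)-H(I|X)+\ln2. \tag{2}$$
*For every input law and every Markov kernel $T$,*
$$H(I|Y)\le\mathbb E\,\mathcal L_T(f,X). \tag{3}$$

*Proof.* Fano's inequality bounds the left side of (2) by $I(X;Y,I)+\ln2$, and $H(I|X,Y)=H(I|X)$. The right side of (3) equals $\mathbb E\ln(1/Tf_I(Y))$. This is at least $H(I|Y)$ because $(Tf_i(y))_i$ is a probability vector for each $y$. ∎

## III. Preliminaries

### A. Notation

Logarithms are natural, $\mathsf h(\cdot)$ is differential entropy, and $\ell(u):=\ln(e/u)$ for $0<u\le1$. The letters $K,c$ denote positive universal constants that may change between occurrences. We write $G,G'$ for independent standard Gaussian vectors and $\gamma$ for their law. The identity matrix is $\mathbf I$, and $M_+$ is the positive part of a symmetric matrix $M$. A law is *isotropic* if it has mean zero and covariance $\mathbf I$.

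For a random vector $U$ and a finite-valued $I$, put
$$\mathcal W(U|I):=\Big(\sum_i\mathbb P[I=i]\,\mathsf W_2^2(P_{U|I=i},P_U)\Big)^{1/2},$$
where $\mathsf W_2$ is the quadratic Wasserstein distance. By the triangle inequality,
$$|\mathcal W(U|I)-\mathcal W(U'|I)|\le2(\mathbb E|U-U'|^2)^{1/2}. \tag{4}$$

### B. Semi-simple semigroups

**Lemma 2** ([22], in the form used in [6]). *Let $\mu=\otimes_j\mu_j$ and $S_t:=\otimes_j[e^{-t}+(1-e^{-t})\mu_j]$, where $t>0$. Every measurable $g$ with values in $[0,1]$ satisfies $\mu(\ln S_tg)\ge(1+1/t)\ln\mu(g)$.*

### C. Stochastic localization

Let $\mu$ be isotropic, log-concave and compactly supported. Let $a(t,\theta)$ and $A(t,\theta)$ be the mean and covariance of the probability measure proportional to $e^{\langle\theta,y\rangle-t|y|^2/2}\mu(dy)$. They are smooth and bounded, $\nabla_\theta a=A$, and $0\preceq A(t,\theta)\preceq\mathbf I/t$.

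Put $\theta_t=tN+\tilde B_t$, where $N\sim\mu$ and $\tilde B$ is an independent Brownian motion. Then
$$\theta_t=B_t+\int_0^ta(s,\theta_s)\,ds \tag{5}$$
for a standard Brownian motion $B$; see [15, Section 2]. Write $a_t=a(t,\theta_t)$ and $A_t=A(t,\theta_t)$. The standard filtering identities are
$$a_t=\mathbb E[N|\theta_t]=\int_0^tA_s\,dB_s,\qquad \mathbb EA_t=\mathbf I-\int_0^t\mathbb EA_s^2\,ds. \tag{6}$$
Let $\lambda_1(t)\ge\dots\ge\lambda_n(t)$ be the eigenvalues of $A_t$.

**Lemma 3** ([15, Proposition 5.1], building on [14]). *There are universal $K$ and $\alpha\in(0,1]$ such that*
$$\sum_{j=1}^n\mathbb P[\lambda_j(t)\ge3]\le Kn\exp(-t^{-\alpha}),\qquad0<t\le1.$$

We set $\kappa:=2/\alpha$. The proof in [15] gives $\alpha=1/8$.

### D. Classical inequalities

We use four more known facts.

- *Lieb's theorem, in the form [23, Lemma 3.4].* Independent bounded symmetric random matrices satisfy $\mathbb E\operatorname{tr}\exp(\sum_lM_l)\le\operatorname{tr}\exp(\sum_l\ln\mathbb Ee^{M_l})$.
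- *Anderson's inequality.* If $D$ is convex and origin-symmetric, then $\gamma(D+v)\le\gamma(D)$ for all $v$.
- *Šidák's inequality.* The Gaussian measure of an intersection of origin-symmetric slabs is at least the product of their measures.
- *Kashin's theorem [24].* For each $m$ there are unit vectors $e_1,\dots,e_{2m}\in\mathbb R^m$ such that
$$\sum_j|\langle e_j,v\rangle|\ge c\sqrt m\,|v|\qquad\text{for all }v\in\mathbb R^m. \tag{7}$$

## IV. Main Results

### A. Arbitrary log-concave noise

Let $T_\tau$ be convolution with the Gaussian law $\mathcal N(0,2\tau^2\operatorname{Cov}(\mu))$.

**Theorem 4.** *For every $n$, every $\mu$ with a log-concave density on $\mathbb R^n$, every relay function $f$, every $x$ and every $\tau\in(0,1]$,*
$$\mathcal L_{T_\tau}(f,x)\le K\ell(\tau)^\kappa\Big(\frac{H(f,x)}{\tau^2}+n\tau\Big). \tag{8}$$
*Consequently, for every input law and $h\in(0,1]$,*
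$$H(I|X)\le nh\quad\Longrightarrow\quad H(I|Y)\le Knh^{1/3}\ell(h)^\kappa. \tag{9}$$

**Corollary 5.** *Let $C_0>0$ and $u=\min\{C_0,1\}$. For any sequence of noise laws with log-concave densities and any input constraints,*
$$C(C_0)\le\bar C+C_0-c\,u^3\ell(u)^{-3\kappa}.$$

*Proof.* Put $g=c\,u^3\ell(u)^{-3\kappa}$ with $c\le1/2$. Then $\ell(g)\le(3+3\kappa+\ln(1/c))\ell(u)$. We may therefore choose $c$ so small that the bound in (9) at $h=g$ is at most $nu/2$.

If $H(I|X)\le ng$, this gives $H(I|Y)\le nu/2\le n(C_0-g)$. Otherwise $H(I|Y)-H(I|X)\le n(C_0-g)+\ln2$, by the constraint on the number of relay messages. In both cases (2) gives the claim. ∎

*Remark 1.* A mixture of two log-concave laws can already violate (9). Let $N$ be uniform on $[0,\frac12)^n$ or on $[0,2)^n$, each with probability $1/2$, and let $X$ be uniform on $\{0,1\}^n$. The relay sends $\lfloor Z\rfloor$ if all fractional parts of $Z$ are below $1/2$, and an erasure symbol otherwise. Then $H(I|X)\le\ln3+n2^{-n}\ln2\le2$. With probability $1/4$ the relay has the small noise and the destination has the large one. Conditioning on the two noise types gives $H(I|Y)\ge\frac n8\ln2$.

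### B. Optimality of the exponent for simulation kernels

Taking $\tau=h^{1/3}$ in (8) gives one kernel whose loss is at most $Knh^{1/3}\ell(h)^\kappa$ whenever $H(f,x)\le nh$. Up to the logarithm, this is best possible.

**Theorem 6.** *There are universal $c,h_0>0$ with the following property. For each $h\in(0,h_0]$ and $n\ge4/h$ there is a law $\mu$ with a log-concave density on $\mathbb R^n$ such that, for every Markov kernel $T$, some $x$ and some deterministic relay function $f$ satisfy*
$$H(f,x)\le nh\qquad\text{and}\qquad\mathcal L_T(f,x)\ge cnh^{1/3}.$$

The kernel may depend on $\mu$ and $h$, and it need not be a convolution. The pair $(f,x)$ is chosen after the kernel, so Theorem 6 gives no lower bound on $H(I|Y)$.

The two bounds also determine the exponent in a covering problem.

**Corollary 7.** *Let $p,\epsilon\in(0,1)$. If $\mu$ has a log-concave density on $\mathbb R^n$ and $\mu(E)\ge p$, then some union of at most $\exp(K_{p,\epsilon}n^{2/3}\ln^\kappa(en))$ translates of $E$ has measure at least $1-\epsilon$. For a universal $p$, for $\epsilon=p/2$ and for all large even $n$, there are examples that need $\exp(cn^{2/3})$ translates.*

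*Proof.* Apply (8) with $f=(1_E,1-1_E)$, $x=0$ and $\tau=n^{-1/3}$. This gives
$$\mu\Big(\ln\frac1{T_\tau1_E}\Big)\le M:=Kp^{-1}n^{2/3}\ln^\kappa(en).$$
By Markov's inequality, $T_\tau1_E\ge e^{-2M/\epsilon}$ outside a set of measure at most $\epsilon/2$. Translate $E$ by $\lceil e^{2M/\epsilon}\ln(2/\epsilon)\rceil$ independent samples from the Gaussian law defining $T_\tau$. The expected uncovered measure is at most $\epsilon$.

For the lower bound take $E=E_+$ in (20) below. A union of measure at least $1-p/2$ covers at least $p/2$ of the mass of $E_-$, while each translate covers at most $e^{-cn^{2/3}}$ of it. ∎

### C. Independent coordinates

For comparison, a small change in the argument of [6] handles memoryless log-concave noise.

**Proposition 8.** *Suppose that $\mu$ is a product of log-concave densities on $\mathbb R$. For each $t>0$ there is a convolution kernel $T$ such that*
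$$\mathcal L_T(f,x)\le2(1+1/t)H(f,x)+Knt$$
*for all $f$ and $x$. In particular, (1) holds with a universal constant.*

## V. Proofs

### A. Proof of Theorem 4

Both sides of (8) are unchanged by an invertible affine change of coordinates, and $T_\tau$ commutes with translations. We may thus assume that $x=0$ and that $\mu$ is isotropic, so that $Z\sim\mu$. These assumptions hold through Section V-D.

The first lemma splits the loss into a transport cost and a smoothing cost. The other two bound these costs.

**Lemma 9.** *For every $\tau>0$,*
$$\mathcal L_{T_\tau}(f,0)\le H(I)+\frac{\mathcal W(Z|I)^2}{2\tau^2}+\mathsf h(N+\tau G)-\mathsf h(N).$$

**Lemma 10.** *For every $r\ge1$,*
$$\mathcal W(Z|I)^2\le K\big(r^2H(I)+ne^{-r^\alpha/2}\big).$$

**Lemma 11.** *For every $\tau\in(0,1]$,*
$$\mathsf h(N+\tau G)-\mathsf h(N)\le Kn\tau\,\ell(\tau)^\kappa.$$

Choose $r=(6\ell(\tau))^{1/\alpha}$. Then $e^{-r^\alpha/2}\le\tau^3$ and $r^2\le K\ell(\tau)^\kappa$. Since $H(I)=H(f,0)$, the three lemmas give (8). Averaging (8) over $X$, using (3) and taking $\tau=h^{1/3}$ gives (9). ∎

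### B. Proof of Lemma 9

Construct $Y$ so that, given $I=i$, the pair $(Z,Y)$ is an optimal coupling of $P_{Z|I=i}$ and $\mu$. Then $Y$ is independent of $I$, and $\mathbb E|Y-Z|^2=w:=\mathcal W(Z|I)^2$. Put $\tilde Y=Y+\tau G$, with $G$ independent of $(I,Z,Y)$. Let $\varphi$ be the density of $\tau G$, so that $T_\tau f_i=f_i*\varphi*\varphi$. Then
$$\begin{aligned}
-\mathcal L_{T_\tau}(f,0)&\overset{(a)}\ge\mathbb E\ln(f_I*\varphi)(\tilde Y)\\
&\overset{(b)}\ge\mathbb E\ln f_I(Z)+\mathbb E\ln\varphi(\tilde Y-Z)+\mathsf h(Z|\tilde Y,I)\\
&=-H(I|Z)-\mathsf h(\tau G)-\frac w{2\tau^2}+\mathsf h(Z|\tilde Y,I),
\end{aligned}$$
where

- (a) is Jensen's inequality for one of the two convolutions;
- (b) uses $\ln\int g\ge\int q\ln(g/q)$, with $q$ the conditional density of $Z$ given $(\tilde Y,I)$.

All the differential entropies are finite, because given $I$ the pair $(Z,\tilde Y)$ and its marginals have bounded densities and finite second moments. Finally,
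$$\begin{aligned}
\mathsf h(Z|\tilde Y,I)&=\mathsf h(Z|I)+\mathsf h(\tilde Y|Z,I)-\mathsf h(\tilde Y|I)\\
&\ge\mathsf h(N)-I(I;Z)+\mathsf h(\tau G)-\mathsf h(N+\tau G).
\end{aligned}$$
Substitute this and use $H(I|Z)+I(I;Z)=H(I)$. ∎

### C. Proof of Lemma 10

We represent $Z$ as the image of a Gaussian under a map whose derivative has few large singular values. The first step shows that a few large singular values cost little.

*Step 1: a Gaussian inequality.* Let $I$ be finite-valued and jointly distributed with a standard Gaussian $G\in\mathbb R^d$. Let $\Phi:\mathbb R^d\to\mathbb R^n$ be $C^1$ with bounded derivative $J$. We claim that for every $\lambda>0$,
$$\mathcal W(\Phi(G)|I)\le\sqrt{2\lambda H(I)}+\frac\pi2\sqrt{\mathcal E},\qquad 
\mathcal E:=\mathbb E\operatorname{tr}\big(J(G)J(G)^{\mathsf T}-\lambda\mathbf I\big)_+. \tag{10}$$

Take $G'$ independent of $(G,I)$. For $0\le\phi\le\pi/2$ put
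$$G_\phi=G\cos\phi+G'\sin\phi,\qquad\dot G_\phi=\frac{dG_\phi}{d\phi},\qquad v_\phi=\mathbb E[\dot G_\phi|G_\phi,I].$$
Given $I$, the laws of $\Phi(G_\phi)$ form a curve from $P_{\Phi(G)|I}$ to $P_{\Phi(G)}$. Differentiating test functions shows that this curve solves the continuity equation, with velocity a conditional expectation of $J(G_\phi)v_\phi$. The Benamou–Brenier bound [25, Theorem 8.3.1] and Minkowski's inequality give
$$\mathcal W(\Phi(G)|I)\le\int_0^{\pi/2}\big(\mathbb E|J(G_\phi)v_\phi|^2\big)^{1/2}d\phi. \tag{11}$$

Without conditioning on $I$, the vectors $G_\phi$ and $\dot G_\phi$ are independent standard Gaussians. Jensen's inequality therefore gives $\mathbb E[v_\phi v_\phi^{\mathsf T}|G_\phi]\preceq\mathbf I$. Also $J^{\mathsf T}J\preceq\lambda\mathbf I+(J^{\mathsf T}J-\lambda\mathbf I)_+$, and $J^{\mathsf T}J$ has the same nonzero eigenvalues as $JJ^{\mathsf T}$. Hence
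$$\mathbb E|J(G_\phi)v_\phi|^2\le\lambda\,\mathbb E|v_\phi|^2+\mathcal E. \tag{12}$$

The first term is handled as in [17]. Let $\rho_{i,\phi}$ be the density, relative to $\gamma$, of $G_\phi$ given $I=i$. Gaussian integration by parts gives $v_\phi=-\tan\phi\,\nabla\ln\rho_{I,\phi}(G_\phi)$. Substitute $\cos\phi=e^{-t}$, so that $dt=\tan\phi\,d\phi$, and put $\psi(t)=I(I;G_\phi)$. De Bruijn's identity and the Gaussian logarithmic Sobolev inequality give
$$\mathbb E|\nabla\ln\rho_{I,\phi}(G_\phi)|^2=-\psi'(t)\ge2\psi(t).$$
Thus
$$\int_0^{\pi/2}(\mathbb E|v_\phi|^2)^{1/2}d\phi=\int_0^\infty\sqrt{-\psi'}\,dt\le\int_{\{\psi>0\}}\frac{-\psi'}{\sqrt{2\psi}}\,dt\le\sqrt{2H(I)}.$$
Together with (11) and (12), this proves (10).

*Step 2: the localization map.* Suppose for now that $\mu$ has compact support. Run the construction of Section III-C with $N=Z$ and with $\tilde B$ independent of $(I,Z)$.

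Fix $L>1$. For a continuous path $\omega$, solve (5) with $\omega$ in place of $B$, and put $\Psi(\omega)=\theta_L/L$. By Gronwall's inequality, $\Psi$ is Lipschitz in the uniform norm. Its derivative in a piecewise linear direction $\eta$ with $\eta_0=0$ is $L^{-1}\int_0^LM_{s,L}\dot\eta_s\,ds$, where
$$\partial_tM_{s,t}=A(t,\theta_t)M_{s,t},\qquad M_{s,s}=\mathbf I.$$
The matrix
$$\Gamma(\omega):=L^{-2}\int_0^LM_{s,L}M_{s,L}^{\mathsf T}\,ds$$
is a bounded continuous function of $\omega$.

Let $B^{(m)}$ be the piecewise linear interpolation of $B$ on $m$ equal subintervals of $[0,L]$. Then $\Psi(B^{(m)})$ is a $C^1$ function of the normalized increments of $B$, which form a standard Gaussian vector. By the Cauchy–Schwarz inequality, its derivative satisfies $JJ^{\mathsf T}\preceq\Gamma(B^{(m)})$. Apply (10) and let $m\to\infty$, using (4) and bounded convergence. Since $\Psi(B)=Z+\tilde B_L/L$, we obtain
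$$\mathcal W(Z+\tilde B_L/L\,|\,I)\le\sqrt{2\lambda H(I)}+\frac\pi2\sqrt{\mathbb E\operatorname{tr}(\Gamma(B)-\lambda\mathbf I)_+}. \tag{13}$$

*Step 3: the spectrum of $\Gamma$.* This step adapts the Jacobian estimate of [15]. From $A_t\preceq\mathbf I/t$ we get $\|M_{s,L}\|\le L/s$. Therefore
$$\Gamma\preceq\mathbf I+\int_0^1Q_sQ_s^{\mathsf T}\,ds,\qquad Q_s:=(L^{-1}M_{1,L})M_{s,1},$$
and the factor $L^{-1}M_{1,L}$ is a contraction.

Put $\xi_j=\int_0^1\lambda_j(t)\,dt$. The $k$th exterior power of $M_{s,t}$ solves a linear equation whose generator is symmetric, with largest eigenvalue $\lambda_1(t)+\dots+\lambda_k(t)$. So the product of the $k$ largest singular values of $Q_s$ is at most $e^{\xi_1+\dots+\xi_k}$, for every $k$. In other words, the logarithms of these singular values are weakly majorized by $(\xi_j)$.

Take $\lambda=1+e^8r^2$. The function $z\mapsto(e^{2z}-e^8r^2)_+$ is increasing and convex, and so is the matrix function $M\mapsto\operatorname{tr}M_+$. It follows that
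$$\operatorname{tr}(\Gamma-\lambda\mathbf I)_+\le\sum_j(e^{2\xi_j}-e^8r^2)_+. \tag{14}$$

For $u\ge1$, the bound $\lambda_j(t)\le1/t$ gives
$$\xi_j\le3+\ln u+\int_0^{1/u}1\{\lambda_j(t)\ge3\}\frac{dt}t.$$
By Markov's inequality and Lemma 3,
$$\sum_j\mathbb P[\xi_j>4+\ln u]\le Kn\int_0^{1/u}e^{-t^{-\alpha}}\frac{dt}t\le Kne^{-u^\alpha}.$$
The expectation of (14) is thus at most $Kn\int_r^\infty ue^{-u^\alpha}du\le Kne^{-r^\alpha/2}$, uniformly in $L$. Letting $L\to\infty$ in (13) proves the lemma for compactly supported $\mu$.

For general $\mu$, condition $(I,Z)$ on $\{|Z|\le\varrho\}$ and normalize $Z$ to be isotropic. Its law remains log-concave. As $\varrho\to\infty$, the normalizing map tends to the identity, the law of $I$ converges, and the finitely many conditional laws of $Z$ converge in $\mathsf W_2$. The inequality passes to the limit. ∎

### D. Proof of Lemma 11

*Step 1: approximate convex domination.* We show that for each $\epsilon\in(0,1]$ there is $\delta\ge c\,\ell(\epsilon)^{-\kappa}$, depending only on $\epsilon$, such that
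$$\mathbb EF(\delta G)\le\mathbb EF(N)+\tfrac12\beta\delta^2n\epsilon \tag{15}$$
for every smooth $F$ with $0\preceq\nabla^2F\preceq\beta\mathbf I$. Such an $F$ grows at most quadratically. By the truncation just used, we may assume that $\mu$ has compact support.

Let $\Pi_t$ be the spectral projection of $A_t$ onto $[3,\infty)$. Then $A_s^2\preceq9\mathbf I+s^{-2}\Pi_s$, so (6) gives
$$\mathbb EA_t\succeq\tfrac34\mathbf I-\int_0^ts^{-2}\,\mathbb E\Pi_s\,ds,\qquad t\le\tfrac1{36}.$$
For $z\ge0$ we have $1-e^{-z^2}\ge\frac16(z-\frac14-z1\{z\ge3\})$. Indeed, on $[0,1]$ the left side is at least $z^2/2$ and $z^2\ge z-\frac14$, while for $z\ge1$ the left side exceeds $1/2$. Applying this to $A_t$ gives
$$\mathbf I-\mathbb Ee^{-A_t^2}\succeq\tfrac16\big(\tfrac12\mathbf I-R_t\big),\qquad R_t:=t^{-1}\mathbb E\Pi_t+\int_0^ts^{-2}\,\mathbb E\Pi_s\,ds\succeq0.$$
Lemma 3 gives $\operatorname{tr}R_t\le Kne^{-t^{-\alpha}/2}$. At most $4\operatorname{tr}R_t$ eigenvalues of $R_t$ exceed $1/4$. Hence at most that many eigenvalues of $\mathbb Ee^{-A_t^2}$ exceed $23/24$, and none exceeds $1$.

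Take $k$ independent copies of the localization process, and put
$$\bar a_t=\frac1k\sum_{l=1}^ka_t^{(l)},\qquad\Sigma_t=\sum_{l=1}^k(A_t^{(l)})^2.$$
By $(1-z)_+\le e^{-z}$ and Lieb's theorem,
$$\mathbb E\operatorname{tr}(\mathbf I-\Sigma_t)_+\le\operatorname{tr}\big[(\mathbb Ee^{-A_t^2})^k\big]\le ne^{-k/24}+Kne^{-t^{-\alpha}/2}.$$
Choose $k=\lceil24\ell(\epsilon)\rceil$ and $t_0=c\,\ell(\epsilon)^{-1/\alpha}\le1/36$, with $c$ small. Then the last bound is at most $n\epsilon$ for all $t\le t_0$. Set $\delta=\sqrt{t_0}/k$. Since $1+1/(2\alpha)\le\kappa$, this $\delta$ has the required size.

The martingale $\bar a$ has quadratic variation $k^{-2}\Sigma_t\,dt$. Put $U(t,z)=\mathbb EF(z+k^{-1}\sqrt{t_0-t}\,G)$, so that $0\preceq\nabla^2U\preceq\beta\mathbf I$. Itô's formula gives
$$\mathbb EF(\bar a_{t_0})-\mathbb EF(\delta G)=\frac1{2k^2}\int_0^{t_0}\mathbb E\operatorname{tr}\big[(\Sigma_t-\mathbf I)\nabla^2U(t,\bar a_t)\big]dt\ge-\tfrac12\beta\delta^2n\epsilon.$$
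By convexity and (6), $\mathbb EF(\bar a_{t_0})\le\mathbb EF(a_{t_0})\le\mathbb EF(N)$. This proves (15).

*Step 2: doubling the smoothing variance.* Write $N_\tau=N+\tau G$, and let $e^{-V}$ be its density. The function $V$ is convex by Prékopa's theorem, and
$$\nabla^2V(y)=\tau^{-2}\mathbf I-\tau^{-4}\operatorname{Cov}(N|N_\tau=y)\preceq\tau^{-2}\mathbf I.$$
Take $\epsilon=\tau$ in Step 1, and put
$$\eta=\frac\tau{\tau+\delta},\qquad F(z)=\mathbb EV((1-\eta)N_\tau+\eta z).$$
Then (15) applies with $\beta=\eta^2/\tau^2$. Since $\eta\delta=(1-\eta)\tau$, we have $\beta\delta^2\le1$, and $(1-\eta)N_\tau+\eta\delta G'$ has the law of $(1-\eta)N_{\sqrt2\tau}$. Therefore
$$\begin{aligned}
\mathsf h(N_{\sqrt2\tau})+n\ln(1-\eta)&\overset{(a)}\le\mathbb EF(\delta G')\\
&\overset{(b)}\le(1-\eta)\mathbb EV(N_\tau)+\eta\,\mathbb EV(N)+n\tau/2\\
&\overset{(c)}\le\mathsf h(N_\tau)+n\tau/2,
\end{aligned}$$
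where

- (a) is the nonnegativity of relative entropy with respect to $e^{-V}$;
- (b) follows from (15) and the convexity of $V$;
- (c) uses Jensen's inequality, $\mathbb EV(N)\le\mathbb EV(N_\tau)=\mathsf h(N_\tau)$.

As $-\ln(1-\eta)\le\tau/\delta$, we obtain
$$\mathsf h(N_{\sqrt2\tau})-\mathsf h(N_\tau)\le Kn\tau\,\ell(\tau)^\kappa. \tag{16}$$

Sum (16) over the scales $\tau_j=2^{-j/2}\tau$, $j\ge1$. Since $\ell(\tau_j)\le(1+j)\ell(\tau)$, the right sides add up to at most $Kn\tau\ell(\tau)^\kappa$. Finally, $\limsup_j\mathsf h(N_{\tau_j})\le\mathsf h(N)$, by convergence of second moments and lower semicontinuity of relative entropy with respect to $\gamma$. ∎

### E. Proof of Theorem 6

We construct a noise law and two sets of constant probability that have very small overlap under every translation. Long translations will leave the support. Short translations will barely change a quadratic form that separates the sets.

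*Step 1: the noise.* Take $e_1,\dots,e_{2m}$ as in (7). For $b\in[0,\infty)^{2m}$ let
$$D(b)=\{y\in\mathbb R^m:|\langle e_j,y\rangle|\le b_j\text{ for all }j\}.$$
The continuous function $b\mapsto\gamma(D(b))\exp(-\sum_jb_j)$ vanishes at infinity. Fix a maximizer $b$, put $D=D(b)$, and let $\nu$ be $\gamma$ conditioned on $D$. Comparison with $(1,\dots,1)$ and Šidák's inequality give $\gamma(D)\ge(0.68)^{2m}e^{-2m}\ge e^{-3m}$.

The set $D\cap(D-v)$ is empty or equals $D(b')-v/2$, where $b_j'=b_j-\frac12|\langle e_j,v\rangle|$. Anderson's inequality, the maximality of $b$ and (7) give
$$\nu\{y:y+v\in D\}\le\exp\Big(-\frac12\sum_j|\langle e_j,v\rangle|\Big)\le e^{-c\sqrt m|v|}. \tag{17}$$
Anderson's inequality also gives
$$\int e^{\langle y,v\rangle}\nu(dy)=e^{|v|^2/2}\,\frac{\gamma(D-v)}{\gamma(D)}\le e^{|v|^2/2}. \tag{18}$$

*Step 2: two sets.* The density of $\nu$ is at most $(2\pi)^{-m/2}e^{3m}$, so its entropy is at least $\frac m2\ln(2\pi)-3m$. Gaussians maximize entropy for a given second moment, and hence $\operatorname{tr}\operatorname{Cov}(\nu)\ge e^{-7}m$.

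Under $\nu_2:=\nu\otimes\nu$, the quadratic form $q(y_1,y_2)=\langle y_1,y_2\rangle$ has a symmetric distribution. It satisfies $\mathbb Eq^2=\operatorname{tr}[\operatorname{Cov}(\nu)^2]\ge e^{-14}m$, and $\mathbb Eq^4\le Km^2$ by (18). The Paley–Zygmund inequality gives a universal $p>0$ such that
$$E_\pm:=\{y\in D\times D:\pm q(y)\ge p\sqrt m\}\quad\text{satisfy}\quad\nu_2(E_\pm)\ge p. \tag{19}$$
We claim that, for all large $m$,
$$\sup_{v\in\mathbb R^{2m}}\nu_2\{y\in E_-:y+v\in E_+\}\le e^{-cm^{2/3}}. \tag{20}$$
If $|v|\ge m^{1/6}$, this follows from (17) applied to both factors. If $|v|<m^{1/6}$, the event forces
$$\langle y_1,v_2\rangle+\langle y_2,v_1\rangle\ge2p\sqrt m-m^{1/3}\ge p\sqrt m.$$
By (18), this has probability at most $\exp(-p^2m/(2|v|^2))\le\exp(-p^2m^{2/3}/2)$.

*Step 3: arbitrary kernels.* Let $m=\lceil1/h\rceil$, which is large when $h_0$ is small. Let $k=\lfloor n/(2m)\rfloor$. Since $n\ge4/h\ge2m$, we have $k\ge n/(4m)$. Let $\mu$ be the product of $\nu_2^{\otimes k}$ and the uniform law on $[0,1]^{n-2mk}$.

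Put $E_0=(D\times D)\setminus(E_+\cup E_-)$. For $s\in\{+,-,0\}^k$ define the cell
$$E_s=E_{s_1}\times\dots\times E_{s_k}\times[0,1]^{n-2mk}.$$
For each $x$, let $f^x$ be the relay function that reports $s$ when $z-x\in E_s$, and an extra symbol when $z-x$ lies in no cell. Then $H(f^x,x)\le k\ln3\le nh$.

Fix a Markov kernel $T$. Let $\mathsf B_\varrho$ be the centered ball of radius $\varrho$, and choose $\varrho_0$ so that $\mathsf B_{\varrho_0}$ contains the support of $\mu$. Draw $x$ uniformly from $\mathsf B_\varrho$. Jensen's inequality gives
$$\mathbb E_x\mathcal L_T(f^x,x)\ge\sum_{s,s'}\mu(E_s)\mu(E_{s'})\ln\frac1{\pi_{s,s'}}, \tag{21}$$
where the sum is over cells of positive measure and
$$\pi_{s,s'}:=\frac1{|\mathsf B_\varrho|\,\mu(E_{s'})}\int_{E_{s'}}\int_{\mathsf B_\varrho}T(x+w,\,x+E_s)\,dx\,\mu(dw).$$
Substitute $y=x+w$ and enlarge the range of $y$ to $\mathsf B_{\varrho+\varrho_0}$. By Fubini's theorem,
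$$\begin{aligned}
\pi_{s,s'}&\le\frac1{|\mathsf B_\varrho|}\int_{\mathsf B_{\varrho+\varrho_0}}\int\frac{\mu\{w\in E_{s'}:w+z-y\in E_s\}}{\mu(E_{s'})}\,T(y,dz)\,dy\\
&\le\Big(1+\frac{\varrho_0}\varrho\Big)^n\sup_v\frac{\mu\{w\in E_{s'}:w+v\in E_s\}}{\mu(E_{s'})}.
\end{aligned}$$

The last ratio factors over the blocks, and each factor is at most $1$. By (19) and (20), a block with $(s_l,s'_l)=(+,-)$ contributes a factor at most $e^{-cm^{2/3}}$, after decreasing $c$. Under the weights in (21), the expected number of such blocks is at least $p^2k$. For large $\varrho$, the right side of (21) is therefore at least $ckm^{2/3}$, which is at least $cnh^{1/3}$. Some $x$ attains this bound. ∎

### F. Proof of Proposition 8

Assume that $x=0$ and that each factor has mean zero and variance one. Denote the densities of the factors by $\mu_j$. By standard properties of log-concave densities on the line, $\mu_j\le1$ and $\mathbb Ee^{c_1|N_j|}\le2$ for a universal $c_1>0$. Let $q(v)=\frac{c_1}2e^{-c_1|v|}$, and set
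$$T(y,dz)=\bigotimes_j\big[e^{-t}\delta_{y_j}(dz_j)+(1-e^{-t})q(z_j-y_j)\,dz_j\big].$$
Define
$$\chi_j(u):=\int\frac{\mu_j(z)^2}{q(z-u)}\,dz\le\frac4{c_1}e^{c_1|u|}.$$
Since $f_i^2\le f_i$, the Cauchy–Schwarz inequality under $T(y,\cdot)$ gives
$$(S_tf_i(y))^2\le Tf_i(y)\prod_j\big[e^{-t}+(1-e^{-t})\chi_j(y_j)\big]\le Tf_i(y)\exp\Big(t\sum_j\chi_j(y_j)\Big).$$
Take logarithms, integrate against $\mu$ and apply Lemma 2. This yields
$$\mu(\ln Tf_i)\ge2(1+1/t)\ln\mu(f_i)-8nt/c_1.$$
Averaging with weights $\mu(f_i)$ proves the bound on $\mathcal L_T$. Taking $t=\sqrt h$ and using (3) gives (1). ∎

## VI. Discussion

Lemma 9 explains the two exponents. Smoothing at scale $\tau$ has a transport cost of about $h/\tau^2$ per coordinate. For Gaussian noise it raises the entropy by about $\tau^2$, and balancing the two costs gives $\sqrt h$. For noise with hard edges it can raise the entropy by about $\tau$, which gives $h^{1/3}$. A product law avoids the larger cost, because the kernel can resample a few coordinates and leave the rest unchanged. The polytope in Theorem 6 has no such cheap directions.

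Two questions remain. We have not determined whether a logarithmic factor is needed in Theorem 4. We also do not know whether the exponent in (9), and hence the cube in Corollary 5, can be improved over the whole log-concave class; for Gaussian noise the bounds of [6], [8], [11] are stronger than ours. By Theorem 6, a better exponent cannot come from a bound on $\mathcal L_T$ for a kernel that is independent of the code.

## References

[1] T. M. Cover, "The capacity of the relay channel," in *Open Problems in Communication and Computation*, Springer, 1987.

[2] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, 1979.

[3] Z. Zhang, "Partial converse for a relay channel," *IEEE Trans. Inf. Theory*, 1988.

[4] X. Wu, A. Özgür and L.-L. Xie, "Improving on the cut-set bound via geometric analysis of typical sets," *IEEE Trans. Inf. Theory*, 2017.

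[5] X. Wu and A. Özgür, "Cut-set bound is loose for Gaussian relay networks," arXiv:1606.01374.

[6] J. Liu and A. Özgür, "Capacity upper bounds for the relay channel via reverse hypercontractivity," arXiv:1811.11303.

[7] J. Liu, R. van Handel and S. Verdú, "Second-order converses via reverse hypercontractivity," arXiv:1812.10129.

[8] X. Wu, L. P. Barnes and A. Özgür, "'The capacity of the relay channel': Solution to Cover's problem in the Gaussian case," arXiv:1701.02043.

[9] Y. Bai, X. Wu and A. Özgür, "Information constrained optimal transport: From Talagrand, to Marton, to Cover," arXiv:2008.10249.

[10] J. Liu, "Minoration via mixed volumes and Cover's problem for general channels," arXiv:2012.14521.

[11] A. El Gamal, A. Gohari and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," arXiv:2101.11139.

[12] C. Choudhuri and U. Mitra, "Capacity bounds for relay channels with inter-symbol interference and colored Gaussian noise," arXiv:1103.0089.

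[13] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," arXiv:1203.0893.

[14] Q. Guan, "A note on Bourgain's slicing problem," arXiv:2412.09075.

[15] B. Klartag and J. Lehec, "Thin-shell bounds via parallel coupling," arXiv:2507.15495.

[16] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, 2016.

[17] F. Otto and C. Villani, "Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality," *J. Funct. Anal.*, 2000.

[18] D. Mikulincer and Y. Shenfeld, "The Brownian transport map," *Probab. Theory Related Fields*, 2024.

[19] R. Eldan and J. Lehec, "Bounding the norm of a log-concave vector via thin-shell estimates," arXiv:1306.3696.

[20] P. Bizeul and B. Klartag, "Distances between non-symmetric convex bodies: optimal bounds up to polylog factors," preprint, 2025.

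[21] "A quantitative reverse Hargé inequality and applications in convex geometry," arXiv:2612.43060.

[22] E. Mossel, K. Oleszkiewicz and A. Sen, "On reverse hypercontractivity," arXiv:1108.1210.

[23] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

[24] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, 1977.

[25] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.
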